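# On the gap between average and pointwise convex constraints in entropy maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum entropy under $m$ convex moment inequality constraints on $\mathbb R^d$ is at least the log-volume of the set on which the constraints hold pointwise. The largest possible gap between these quantities is studied when that set has finite nonzero volume, the measurement functions are bounded below, and the constraints are strictly feasible with a given relative margin. For $m\le d$, the largest gap is determined to within $2m^2/d$. When $d$ and $m/d$ tend to infinity and the margin is fixed, it is determined to within $o(d)$. For measurement functions with a common minimizer, it is then $\frac d2\ln[2\pi d(1-(d/m)^{2/d})]+o(d)$. An asymptotically sharp Petty projection inequality for polytopes with $m$ facets follows in the same range. Assuming the logarithmic Minkowski inequality, the largest gap for even constraints is found exactly whenever $m$ divides $d$.

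## I. Introduction

Suppose that prior information about a signal $X\in\mathbb R^d$ consists of upper bounds $u_\gamma$ on $m$ measurements $\phi_\gamma(X)$, such as its energies in different subbands. If every realization obeys the bounds, the maximum entropy (maxent) model is uniform on
$$C=\{x:\phi_\gamma(x)\le u_\gamma\text{ for all }\gamma\}.$$
If only the expectations obey them, the maxent model ranges over a larger family $\Omega$ and typically has an exponential form. How much entropy can separate the two models?

Ishwar and Moulin [1] gave existence and characterization theorems for the maxent distribution in $\Omega$. Their existence corollaries assume that $C$ has nonzero volume, and use the bound $h(\Omega)\ge\ln|C|$ to keep the maximum entropy away from $-\infty$. We ask how far this bound can be from the truth for convex measurement functions. An answer also gives a lower bound on the volume of an intersection of convex sets from the entropy of any distribution that satisfies the constraints on average.

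Several related results are known.

- The moment–entropy inequalities of Lutwak, Yang and Zhang [2], which are tied to Petty's projection inequality [3], cover a single gauge and the family of all linear functionals. They do not track the number of constraints.
- Maxent approximations to volume have been developed for polytopes given by linear equations in the orthant [4], [5], and for Orlicz balls [6]. These use a product structure that general convex constraints lack.
- For $m\ge d$, an intersection of $m$ centered slabs of width two has volume at least $(c/\sqrt{1+\ln(m/d)})^d$; see Carl and Pajor [7], Gluskin [8], and also Bárány and Füredi [9]. Ball, Böröczky and Naor [10] recently used this to find the least isoperimetric quotient of a polytope with $m$ facets, up to universal constant factors.

Our main result, Theorem 3.2, replaces the slabs by sublevel sets of arbitrary convex functions, allows any underlying distribution, and has the asymptotically exact constant. It says that when $d$ and $m/d$ are large, Gaussian signals and random half-spaces are the worst case. This holds although each constraint may describe a body with infinitely many facets. With few constraints the worst case is different: it is nearly attained by truncated cones (Theorem 3.1). To our knowledge, the dependence of the gap on $m$ has not been determined before.

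Section II states the problem and Section III presents the results. Proofs, with credit for the techniques they borrow, are in the appendices.

## II. Background and problem statement

**Notation.** The volume of a set and the Euclidean norm of a vector are both written $|\cdot|$. The unit ball of $\mathbb R^d$ is $B$, and $\omega_d=|B|$. Differential entropy is $h(\cdot)$, discrete entropy is $H(\cdot)$, and $h_K$ is the support function of a set $K$. The vectors $G,G'$ are standard Gaussian in $\mathbb R^d$, and $\xi$ is a standard normal variable. A random vector is *isotropic* if it has mean zero and identity covariance. A *gauge* is a nonnegative, convex, positively homogeneous function on $\mathbb R^d$. Put
$$g(a):=\ln\big[(e/a)^a\,\Gamma(a+1)\big],\qquad g(0):=0 .$$
This function is increasing and concave, $g(1)=1$, and $g(a)=\frac12\ln(2\pi a)+O(1/a)$ for large $a$.

**Definition 2.1 (Convex system).** A convex system consists of a closed convex set $S\subseteq\mathbb R^d$, convex functions $\phi_1,\dots,\phi_m:\mathbb R^d\to\mathbb R$, and reals $u_1,\dots,u_m$, such that
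$$C:=\{x\in S:\phi_\gamma(x)\le u_\gamma\text{ for all }\gamma\}$$
has finite nonzero volume. Let $\Omega$ be the set of probability density functions (pdfs) $f$ on $S$ with $\mathbb E_f\phi_\gamma\le u_\gamma$ for all $\gamma$. Let $h(\Omega)$ be the supremum of their entropies. The *gap* of the system is $h(\Omega)-\ln|C|$.

**Definition 2.2 (Margin and symmetry).** The system has *margin* $\delta\in(0,1]$ if there are reals $L_\gamma<u_\gamma$ and a point $x_0\in S$ such that, for all $\gamma$,
$$\phi_\gamma\ge L_\gamma\ \text{ on }S,\qquad \phi_\gamma(x_0)\le u_\gamma-\delta(u_\gamma-L_\gamma).$$
It is *symmetric* if $S=-S$ and each $\phi_\gamma$ is even with $\phi_\gamma(0)<u_\gamma$.

Every system that is bounded below and has a strictly feasible point has some margin. Margin one means that the functions have a common, strictly feasible minimizer on $S$. This is true of symmetric systems, including those built from $\ell^p$ energies with $p\ge1$.

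Let $\Delta_\delta(m,d)$ be the supremum of the gap over systems with margin $\delta$. Let $\Delta_{\rm sym}(m,d)$ be the supremum over symmetric systems. Our goal is to determine these numbers.

## III. The largest gap

The first theorem, proved in Appendix B, is sharp when the constraints are few.

**Theorem 3.1 (Few constraints).** *For all $m,d\ge1$ and $\delta\in(0,1]$,*
$$\Delta_\delta(m,d)\le g(d)+\ln\binom{d+m-1}{d}+(m-1)\ln\frac1\delta. \tag{3.1}$$
*Equality holds for $m=1$. For $m\le d$, the two sides differ by at most $2m^2/d$.*

**Remark 3.1.** For fixed $m$ and $\delta$, as $d\to\infty$,
$$\Delta_\delta(m,d)=\Big(m-\frac12\Big)\ln d+\ln\frac{\sqrt{2\pi}}{(m-1)!\,\delta^{m-1}}+o(1).$$
Thus $e^{h(\Omega)}$ approximates $|C|$ within a factor polynomial in $d$. The theorem also shows that some margin is needed as soon as $2\le m\le d$.

The bound (3.1) is far from sharp when $m\gg d$. For $m>d$ define
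$$s=s(m,d):=\sqrt{d\,\big(1-(d/m)^{2/d}\big)}.$$
For $\delta\in(0,1]$, let $R\ge0$ be the unique solution of $\mathbb E(\xi-R)_+=\delta\,\mathbb E(\xi+R)_+$, and put $\kappa_\delta:=\mathbb E(\xi-R)_+$. In particular, $\kappa_1=1/\sqrt{2\pi}$.

**Theorem 3.2 (Many constraints).** *Fix $\delta\in(0,1]$. As $d\to\infty$ and $m/d\to\infty$,*
$$\Delta_\delta(m,d)=d\ln\frac{s}{\kappa_\delta}+o(d),\qquad \Delta_{\rm sym}(m,d)=d\ln\frac{s}{\sqrt{2/\pi}}+o(d).$$

The proof occupies Appendices C and D.

**Remark 3.2.** If in addition $\ln m=o(d)$, then
$$\Delta_1=\frac d2\ln\Big(4\pi\ln\frac md\Big)+o(d),\qquad \Delta_{\rm sym}=\frac d2\ln\Big(\pi\ln\frac md\Big)+o(d).$$
The gap per coordinate is therefore doubly logarithmic in the number of constraints per coordinate. Throughout the range of the theorem, symmetry saves asymptotically one bit per coordinate relative to margin one.

For a convex body $K$, the polar projection body $\Pi^\circ K$ is the unit ball of the norm whose value at a unit vector $\theta$ is the $(d-1)$-volume of the projection of $K$ onto $\theta^\perp$. Petty's inequality [3] says that the affine invariant
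$$Q(K):=\big(|K|^{d-1}|\Pi^\circ K|\big)^{1/d}$$
is at most $Q(B)=\omega_d/\omega_{d-1}$.

**Corollary 3.3 (Petty's inequality for polytopes).** *As $d\to\infty$ and $m/d\to\infty$, the supremum of $Q(K)/Q(B)$ over $d$-dimensional polytopes $K$ with at most $m$ facets is*
$$(1+o(1))\sqrt{1-(d/m)^{2/d}}.$$

**Remark 3.3.** By Jensen's inequality, $Q(B)/Q(K)$ is at most the ratio of the isoperimetric quotients of $K$ and $B$. In its range, the corollary is therefore an affine strengthening of the lower bound in [10, Theorem 1], with the exact constant.

The last result uses the *logarithmic Minkowski inequality*. It states that, for origin-symmetric convex bodies $K,K'\subset\mathbb R^d$,
$$\ln\frac{|K'|}{|K|}\le d\int\ln\frac{h_{K'}}{h_K}\,d\nu_K, \tag{3.2}$$
where $\nu_K$ is the cone-volume probability measure of $K$. Böröczky, Lutwak, Yang and Zhang [11] proved it in the plane and showed it to be equivalent to the logarithmic Brunn–Minkowski inequality. The recent preprint [12] presents a proof of the latter in all dimensions. We keep (3.2) as an explicit hypothesis and use it only in the next theorem.

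**Theorem 3.4 (Few symmetric constraints).** *If (3.2) holds in $\mathbb R^d$, then $\Delta_{\rm sym}(m,d)\le m\,g(d/m)$ for every $m$, with equality when $m$ divides $d$.*

**Remark 3.4.** When $m$ is comparable to $d$, our unconditional results give only the order of the gap:
$$\min(m,d)\le\Delta_{\rm sym}\le\Delta_1\le g(d)+(d+m)\ln2 .$$
The leading constant of $\Delta_1$ in this window remains open. We also give no rate for the error term in Theorem 3.2.

## Appendix A. Preliminaries

We use the Brunn–Minkowski, Minkowski and Prékopa–Leindler inequalities [13], basic properties of entropy [14], and the following facts. For a matrix $A$, write $\|A\|_4^4=\operatorname{tr}(A^TA)^2$.

**Fact A.1** (Hargé [15]). If $N$ has mean zero and a log-concave density with respect to the law of $G$, then $\mathbb EF(N)\le\mathbb EF(G)$ for every convex $F$.

**Fact A.2** (McCarthy [16]). For matrices of the same size,
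$$\tfrac12\big(\|A\|_4^4+\|A'\|_4^4\big)-\big\|\tfrac12(A+A')\big\|_4^4\ge\tfrac1{16}\|A-A'\|_4^4 .$$

**Fact A.3** (Lévy; see [17]). Suppose a closed subset of the sphere in $\mathbb R^d$ has normalized measure at least $1/2$, and let $\alpha\in(0,\pi/2)$. The points at angle greater than $\alpha$ from it have measure at most that of a cap of angular radius $\pi/2-\alpha$, which is at most $\frac12\cos^{d-1}\alpha$.

**Fact A.4** (de Bruijn's identity; see [14]). If $X$ has finite second moment and is independent of $G'$, then for $t>0$,
$$t\,\frac{d}{dt}h(X+tG')=\mathbb E\big|\mathbb E[G'\mid X+tG']\big|^2 .$$

**Fact A.5** ([18, Lemma 5.5]). A log-concave pdf on $\mathbb R$ with variance one is bounded by one.

In proving upper bounds we translate and rescale so that
$$u_\gamma=1,\qquad 0\in S,\qquad \phi_\gamma\ge0\text{ on }S,\qquad \phi_\gamma(0)\le1-\delta .$$
Put $K_\gamma=\{x\in S:\phi_\gamma(x)\le1\}$. By convexity,
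$$x\in S,\quad t\ge1+\phi_\gamma(x)/\delta\quad\Longrightarrow\quad x/t\in K_\gamma. \tag{A.1}$$
The set $C$ is bounded, being convex with finite nonzero volume. Hence (A.1) shows that $|x|$ is at most a constant times $1+\sum_\gamma\phi_\gamma(x)$ on $S$.

**Lemma A.6.** *A system with a margin has a maxent pdf. This pdf is log-concave, and it is even if the system is symmetric.*

*Proof.* The expectation of $|x|$ is bounded on $\Omega$, and $e^{-\lambda|x|}$ is integrable for all $\lambda>0$. Existence and uniqueness follow from [1, Theorem 3.5 and Proposition C.1].

Mix the uniform pdf on $\frac12C$ with a small multiple of the pdf proportional to $\mathbf 1_Se^{-\sum\phi_\gamma}$. The mixture is strictly feasible, has finite entropy, and has support $S$. By [1, Theorem 3.1 and Remark 3.1], the maxent pdf is therefore proportional to $\mathbf 1_Se^{-\sum\lambda_\gamma\phi_\gamma}$ with $\lambda_\gamma\ge0$. Evenness follows from uniqueness. ∎

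## Appendix B. Few constraints

Let $V(t)$ be the volume of $C(t):=\{x\in S:\phi_\gamma(x)\le t_\gamma\text{ for all }\gamma\}$. Let $\tau_1,\dots,\tau_m$ be independent standard exponential variables. For $\lambda_\gamma\ge0$, nonnegativity of relative entropy and Fubini's theorem give
$$e^{h(\Omega)}\le e^{\sum\lambda_\gamma}\int_Se^{-\sum\lambda_\gamma\phi_\gamma}=e^{\sum\lambda_\gamma}\,\mathbb E\,V\Big(\frac{\tau_1}{\lambda_1},\dots,\frac{\tau_m}{\lambda_m}\Big). \tag{B.1}$$
An argument with $\lambda_\gamma=0$ is read as $+\infty$.

### 1) Proof of Theorem 3.1

*Upper bound.* By the Brunn–Minkowski inequality, $V^{1/d}$ is concave and nondecreasing on $\{t:C(t)\ne\emptyset\}$. This set contains $(1-\delta)\mathbf 1+\mathbb R_+^m$. A supergradient at $\mathbf 1$ gives numbers $\sigma_\gamma\ge0$ with
$$V(t)\le|C|\Big(1+\sum_\gamma\sigma_\gamma(t_\gamma-1)\Big)_+^d .$$
The affine function in parentheses is nonnegative at $(1-\delta)\mathbf 1$, so $\sigma:=\sum\sigma_\gamma\le1/\delta$. Taking $\lambda_\gamma=d\sigma_\gamma$ in (B.1) gives
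$$\frac{e^{h(\Omega)}}{|C|}\le e^{d\sigma}\,\mathbb E\Big(1-\sigma+\frac1d\sum_\gamma\tau_\gamma\Big)_+^d=\frac{d^m}{(m-1)!}\int_{(1-\sigma)_+}^\infty e^{d(1-w)}w^d(w-1+\sigma)^{m-1}dw .$$
The last expression is nondecreasing in $\sigma$, so we may set $\sigma=1/\delta$. By convexity,
$$(w-1+1/\delta)^{m-1}\le\delta^{1-m}\big(\delta w^{m-1}+1-\delta\big).$$
Also $\int_0^\infty e^{-dw}w^{d+j}dw=(d+j)!/d^{d+j+1}$ is nondecreasing in the integer $j\ge0$. The expression is therefore at most
$$\delta^{1-m}(e/d)^d\,\frac{(d+m-1)!}{(m-1)!},$$
which is (3.1).

*Lower bound.* For $m\le d$, take
$$S=\Big\{(t,z)\in\mathbb R_+^m\times\mathbb R^{d-m}:2\|z\|_\infty\le\sum t_\gamma-m(1-\delta)\Big\},\qquad \phi_\gamma=t_\gamma,\quad u_\gamma=1,$$
where $\|z\|_\infty=0$ if $m=d$. The point $((1-\delta)\mathbf 1,0)$ shows that the margin is $\delta$. Substituting $y=\mathbf 1-t$ and enlarging the range of $y$ to the orthant gives
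$$|C|\le(m\delta)^d\,\frac{(d-m)!}{d!}.$$

Let $\zeta$ be a gamma variable with shape $d$ and mean $m$. Given $\zeta$, choose $t$ uniformly on the simplex $\sum t_\gamma=m(1-\delta)+\delta\zeta$. Choose $z$ independently and uniformly on the centered cube of side $\delta\zeta$. The resulting pdf belongs to $\Omega$ and has entropy
$$h(\delta\zeta)+\mathbb E\ln\frac{(m(1-\delta)+\delta\zeta)^{m-1}}{(m-1)!}+(d-m)\,\mathbb E\ln(\delta\zeta).$$
Here $h(\zeta)=d+\ln[(d-1)!(m/d)^d]-(d-1)\mathbb E\ln\zeta$. Concavity of the logarithm gives $\mathbb E\ln(m(1-\delta)+\delta\zeta)\ge\mathbb E\ln\zeta$. So the gap is at least
$$\ln\frac{(e/d)^d\,(d-1)!\,d!}{(m-1)!\,(d-m)!}+(m-1)\ln\frac1\delta .$$
This falls short of (3.1) by
$$\sum_{j=0}^{m-1}\ln\frac{d+j}{d-j}\le d\int_0^{m/d}\ln\frac{1+x}{1-x}\,dx\le\frac{2m^2}d .$$
The sum vanishes for $m=1$. ∎

### 2) Proof of Theorem 3.4

For $\nu_C$-almost every $\theta$, there is a point of $\partial C$ at which $\theta$ is the unique outer unit normal. That point lies on some $\partial K_\gamma$, and a hyperplane supporting $K_\gamma$ there also supports $C$. Hence $h_{K_\gamma}(\theta)=h_C(\theta)$. Assign $\theta$ to the set $\Theta_\gamma$ for the least such $\gamma$, and put $a_\gamma=d\,\nu_C(\Theta_\gamma)$. Then $\sum a_\gamma=d$.

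For $\theta\in\Theta_\gamma$, the support function of $\{x\in S:\phi_\gamma(x)\le t\}$ at $\theta$ is a nonnegative, nondecreasing, concave function of $t\ge0$. Its right derivative at $1$ is $\sigma(\theta)h_C(\theta)$ for some $\sigma(\theta)\in[0,1]$. Consequently,
$$h_{C(t)}(\theta)\le h_C(\theta)\big(1+\sigma(\theta)(t_\gamma-1)\big).$$
Let $\sigma_\gamma$ be the $\nu_C$-average of $\sigma$ on $\Theta_\gamma$, with $\sigma_\gamma=0$ if $a_\gamma=0$. By (3.2) and Jensen's inequality,
$$V(t)\le|C|\prod_\gamma\big(1+\sigma_\gamma(t_\gamma-1)\big)^{a_\gamma},\qquad t\in(0,\infty)^m .$$
Take $\lambda_\gamma=a_\gamma\sigma_\gamma$ in (B.1). An index with $\lambda_\gamma=0$ contributes the factor one. Every other index contributes
$$\int_{1-\sigma_\gamma}^\infty a_\gamma e^{a_\gamma(1-w)}w^{a_\gamma}dw\le e^{g(a_\gamma)} .$$
The gap is thus at most $\sum g(a_\gamma)\le m\,g(d/m)$.

Conversely, split the coordinates into blocks of sizes $n_\gamma$. Let $\phi_\gamma$ be the Euclidean norm of block $\gamma$, with $u_\gamma=1$ and $S=\mathbb R^d$. The pdf proportional to $e^{-\sum n_\gamma\phi_\gamma}$ is feasible and has entropy $\ln|C|+\sum g(n_\gamma)$. This proves the equality statement and the lower bound in Remark 3.4. ∎

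## Appendix C. A volume bound for many gauges

Fix $p\in(0,1)$. Choose $R$ with $\mathbb P(\xi>-R)=p$, and let $\iota$ be the standard normal density at $R$. For a random vector $X$ of mean zero, put
$$Z_p(X):=\{\mathbb E[\chi(X)X]:0\le\chi\le1,\ \mathbb E\chi(X)=p\}.$$
This is a rescaled zonoid trimmed region in the sense of [19].

**Proposition C.1.** *Fix $p\in(0,1)$ and $M>0$. Let $X$ be isotropic and log-concave in $\mathbb R^d$. Let $\psi_1,\dots,\psi_m$ be gauges with $\psi_\gamma\le1$ on $Z_p(X)$ and $\mathbb E\psi_\gamma(X)\le M$. As $d\to\infty$ and $m/d\to\infty$, uniformly in $X$ and the gauges,*
$$\ln\big|\{\max_\gamma\psi_\gamma\le1\}\big|\ge h(X)-d\ln(s/\iota)-o(d). \tag{C.1}$$

If $X$ is Gaussian, $Z_p(X)$ is the ball of radius $\iota$. In general, the gauges may be steeper than this ball would allow. We first show that the excess is controlled by a matrix norm with a small Gaussian average. We then suppress that norm at a small cost in entropy.

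### 1) The Gaussian part of $Z_p(X)$

**Lemma C.2.** *For $r\ge2$ and $\eta\in(0,1)$ there is a constant $b=b(r,\eta)$ with the following property. Let $W:(\mathbb R^d)^{\otimes r}\to\mathbb R^n$ be a linear contraction, where $n\le d$. Then there are a linear matrix-valued map $A$ on $\mathbb R^d$ with $\mathbb E\|A(G)\|_4^4\le bd$, and an orthogonal projection $P$ of rank at most $\eta d$, such that*
$$|Ww^{\otimes r}|\le\|A(w)\|_4+|Pw|\qquad\text{for all unit vectors }w .$$

*Proof.* Put $W_jv=W(e_j\otimes v)$. Then $\sum W_jW_j^T=WW^T\preceq I_n$, so $\sum W_j^TW_j$ has trace at most $d$. Let $P'$ be the spectral projection of the latter operator onto eigenvalues exceeding $1/\eta$. Its rank is at most $\eta d$.

Set $A_j=W_j(I-P')$ and $A(w)=\sum w_jA_j$. Wick's formula gives
$$\mathbb E\|A(G)\|_4^4=\operatorname{tr}\Big(\sum A_j^TA_j\Big)^2+\operatorname{tr}\Big(\sum A_jA_j^T\Big)^2+\sum_{i,j}\operatorname{tr}(A_i^TA_j)^2 .$$
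The first term is at most $d/\eta$ and the second is at most $d$. By the Cauchy–Schwarz inequality, the third is at most the second.

For a unit vector $w$, put $v=w^{\otimes(r-1)}$. Then
$$|Ww^{\otimes r}|=|A(w)v+W(w\otimes P'v)|\le\|A(w)\|_4+|P'v| .$$
If $r=2$, take $P=P'$. Otherwise apply induction to $P'$, viewed as a contraction onto its range, and obtain $A'$ and $P$. Since $\|A(w)\|_4+\|A'(w)\|_4\le\|2(A\oplus A')(w)\|_4$, the map $2(A\oplus A')$ has the required properties. ∎

Now let $X$ be isotropic and log-concave, and let $\theta$ be a unit vector. By Fact A.5, the conditional means of $\theta\cdot X$ on its top $p$-fraction and on the complement differ by at least $1/2$. Since the overall mean is zero, $h_{Z_p(X)}(\theta)\ge p(1-p)/2$. So every gauge $\psi$ that is at most one on $Z_p(X)$ satisfies
$$\psi(v)\le\ell|v|,\qquad \ell:=\frac{2}{p(1-p)}. \tag{C.2}$$

**Lemma C.3.** *Let $0<\epsilon\le1/8$ and $Y=X+\epsilon G'$, with $G'$ independent of $X$. There are a matrix $\Lambda$, a symmetric matrix $D$, and a linear matrix-valued map $A$ such that*
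$$\|\Lambda\|_{\rm op}\le\sqrt2,\qquad h(\Lambda G)\ge h(Y),\qquad \operatorname{tr}D^2\le\epsilon d,\qquad \mathbb E\|A(G)\|_4^4\le bd,$$
*where $b>0$ depends only on $\epsilon$ and $p$. Moreover, every gauge $\psi$ that is at most one on $Z_p(X)$ satisfies, for all $w\in\mathbb R^d$,*
$$\iota\,\psi(\Lambda w)\le|w|+\ell\big(2\epsilon|w|+\epsilon|Dw|+\|A(w)\|_4\big). \tag{C.3}$$

*Proof.* The pdf of $Y$ is smooth, positive and log-concave. As in Talagrand's transport argument [20], write $Y=T(G)$, where $T$ is the increasing triangular Knothe map. Here $G=T^{-1}(Y)$ is defined on the same probability space as $X$ and $G'$.

The matrix $\Lambda=\mathbb E[YG^T]$ is triangular. Its diagonal entries are $\mathbb E\,\partial_jT_j(G)$, by Gaussian integration by parts. Therefore
$$h(Y)-h(G)=\sum_j\mathbb E\ln\partial_jT_j(G)\le\ln\det\Lambda .$$
Since $\operatorname{Cov}Y\preceq2I$, the map $F\mapsto\mathbb E[FY]$ from $L^2$ to $\mathbb R^d$ has norm at most $\sqrt2$. In particular, $\|\Lambda\|_{\rm op}\le\sqrt2$.

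Let $\mathrm{He}_r$ be the orthonormal Hermite polynomials. For unit vectors $w,w'$,
$$\mathbb E[\mathrm{He}_r(w\cdot G)\,\mathrm{He}_r(w'\cdot G)]=(w\cdot w')^r .$$
So $w^{\otimes r}\mapsto\mathrm{He}_r(w\cdot G)$ extends to a linear isometry on symmetric tensors. It follows that
$$\mathbb E[\mathrm{He}_r(w\cdot G)Y]=W^{(r)}w^{\otimes r}$$
for a linear map $W^{(r)}$ of norm at most $\sqrt2$, and $W^{(1)}=\Lambda$.

Expand $\mathbf 1_{\{\xi>-R\}}=\sum c_r\mathrm{He}_r(\xi)$. Then $c_1=\iota$, and $|c_r|\le1/2$ for $r\ge1$. Choose $r_0\ge2$, depending only on $\epsilon$ and $p$, with $\sum_{r>r_0}c_r^2\le\epsilon^2/2$.

For a unit vector $w$, the point $v=\mathbb E[\mathbf 1_{\{w\cdot G>-R\}}X]$ belongs to $Z_p(X)$, as one sees by conditioning on $X$. Replacing $X$ by $Y$ moves this point by at most $\epsilon$. Thus
$$|v-\iota\Lambda w|\le2\epsilon+\sum_{r=2}^{r_0}|c_rW^{(r)}w^{\otimes r}| .$$
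Apply Lemma C.2 to each contraction $c_rW^{(r)}$, with $\eta=(\epsilon/r_0)^3$. Let $A$ be $r_0$ times the direct sum of the resulting maps. Let $P$ project onto the sum of the ranges of the resulting projections, and put $D=(r_0/\epsilon)P$.

Then $\operatorname{tr}D^2\le\epsilon d$, and the last sum is at most $\|A(w)\|_4+\epsilon|Dw|$. Now $\psi(v)\le1$ and (C.2) give (C.3) for unit vectors. Homogeneity gives it for all $w$. ∎

### 2) Proof of Proposition C.1 for subexponentially many gauges

Put $k=m/d$ and $V(t)=|\{\psi_\gamma\le t_\gamma\text{ for all }\gamma\}|$. We may assume $V(\mathbf 1)<\infty$. It suffices to prove (C.1) along an arbitrary sequence of instances. Passing to subsequences, we may assume that $(\ln k)/d$ either tends to zero or is bounded away from zero. Fix $\epsilon\in(0,1/8]$ and use the objects of Lemma C.3. We let $\epsilon\downarrow0$ last.

Here we treat the case $\ln k=o(d)$, in which $s^2\sim2\ln k$. We condition on a noisy observation of $X$, as in Eldan's stochastic localization [21], but with noise adapted to (C.3). Schatten norms of Gaussian matrix series play a related role in matrix discrepancy [22].

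*Step 1: the observation.* Put $\beta=\epsilon/b$ and $|w|_D^2=|w|^2+|Dw|^2$. Let $N$ be independent of $X$, with pdf proportional to $e^{-U}$, where
$$U(w)=\tfrac12|w|_D^2+\beta\|A(w)\|_4^4 .$$
Jensen's inequality gives $\ln\int e^{-U}\ge\frac d2\ln2\pi-\frac32\epsilon d$. The identity $\mathbb E[N\cdot\nabla U(N)]=d$ and Fact A.1 give
$$\mathbb EU(N)=\frac d2-\beta\,\mathbb E\|A(N)\|_4^4\ge\frac d2-\epsilon d .$$
Hence $h(N)\ge h(G)-3\epsilon d$.

Let $\sigma=\epsilon/\sqrt2$ and $Y'=X-\sigma\Lambda N$. By Fact A.1 and $\sigma^2\Lambda\Lambda^T\preceq\epsilon^2I$, every convex function has no larger expectation at $Y'$ than at $Y$. Apply this to $-\ln f_Y$, where $f_Y$ is the pdf of $Y$:
$$h(Y')\le\mathbb E[-\ln f_Y(Y')]\le h(Y)\le h(\Lambda G).$$
Consequently,
$$h(X\mid Y')=h(X)+h(\sigma\Lambda N)-h(Y')\ge h(X)+d\ln\sigma-3\epsilon d. \tag{C.4}$$

*Step 2: conditional concentration.* We use the Prékopa–Leindler method of Maurey [23] and Bobkov and Ledoux [24]. Put
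$$\Psi(v)=\frac{1-\epsilon}2|v|_D^2+\frac\beta8\|A(v)\|_4^4 .$$
We claim that
$$(1-\epsilon)U(x)+\epsilon U(w)-U\big((1-\epsilon)x+\epsilon w\big)\ge\epsilon\,\Psi(w-x).$$
For the quadratic parts this is an identity. For the quartic part, the left side is a concave function of the mixing weight and vanishes at weight zero. It is therefore at least $2\epsilon$ times its value at weight $1/2$, and Fact A.2 proves the claim.

Given $Y'=y$, we have $X=y+\sigma\Lambda N$. The conditional law $\nu$ of $N$ has pdf proportional to $f_X(y+\sigma\Lambda w)e^{-U(w)}$, and the first factor is log-concave. Put
$$q_\gamma=2\,\mathbb E[\psi_\gamma(X)\mid Y'],\qquad E=\{x:\psi_\gamma(y+\sigma\Lambda x)\le q_\gamma\},\qquad \Psi_E(w)=\inf_{x\in E}\Psi(w-x).$$
Markov's inequality gives $\nu(E)\ge1/2$. The claim and the Prékopa–Leindler inequality, with weights $1-\epsilon$ and $\epsilon$, give
$$\nu(E)^{1-\epsilon}\Big(\int e^{\Psi_E}d\nu\Big)^\epsilon\le1 .$$
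Thus $\nu(\Psi_E\ge\tau)\le2^{1/\epsilon}e^{-\tau}$.

If $\Psi(v)<\tau$, then (C.3) gives
$$\iota\,\psi_\gamma(\Lambda v)\le(1+3\ell\epsilon)\sqrt{\frac{2\tau}{1-\epsilon}}+\ell\Big(\frac{8\tau}\beta\Big)^{1/4}\le(1+5\ell\epsilon)\sqrt{2\tau}.$$
The last inequality holds once $\tau$ exceeds a constant depending only on $\epsilon$ and $p$. Put
$$\alpha=\frac\sigma\iota(1+5\ell\epsilon)\sqrt{2(1+\epsilon)\ln k}.$$
Subadditivity of $\psi_\gamma$ now shows that, for large $k$ and all integers $j\ge1$,
$$\mathbb P\big(\psi_\gamma(X)>q_\gamma+j\alpha\big)\le2^{1/\epsilon}k^{-(1+\epsilon)j^2}. \tag{C.5}$$

*Step 3: encoding the violations.* Let $J_\gamma$ be the least integer $j\ge0$ with $\psi_\gamma(X)\le q_\gamma+(1+j)\alpha$. By (C.5),
$$\mathbb EJ_\gamma\le\eta_k:=2^{1+1/\epsilon}k^{-1-\epsilon}$$
for large $k$. The geometric distribution maximizes entropy at a given mean, so
$$H(J_\gamma)\le(1+\eta_k)\ln(1+\eta_k)-\eta_k\ln\eta_k=o(1/k).$$
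The vector $J=(J_1,\dots,J_m)$ therefore has entropy $o(m/k)=o(d)$.

Given $(Y',J)$, the vector $X$ lies in a set of volume $V(t)$, where $t_\gamma=q_\gamma+(1+J_\gamma)\alpha$. The function $V$ is log-concave, nondecreasing, and homogeneous of degree $d$. Hence
$$\begin{aligned}h(X\mid Y')&\le H(J)+\mathbb E\ln V(t)\le o(d)+\ln V(\mathbb Et)\\&\le o(d)+\ln V(\mathbf 1)+d\ln\big(2M+(1+\eta_k)\alpha\big).\end{aligned}$$
Combine this with (C.4). Since $\alpha\to\infty$, the factor $\sigma$ cancels, leaving
$$\ln V(\mathbf 1)\ge h(X)-d\ln\frac s\iota-d\Big[3\epsilon+\ln\big((1+5\ell\epsilon)\sqrt{1+\epsilon}\big)\Big]-o(d).$$
Letting $\epsilon\downarrow0$ proves (C.1) in this case.

### 3) Proof of Proposition C.1 for exponentially many gauges

Now $s\ge\rho_0\sqrt d$ for a fixed $\rho_0>0$. We use the consequence of Stirling's formula
$$\ln|\sqrt d\,B|=h(G)-o(d). \tag{C.6}$$
Put $a_0=\max\{0,\ln(\ell\iota/\rho_0)\}$. If $h(X)\le h(G)-a_0d$, then (C.1) follows from (C.2) and (C.6), because the set in question contains $B/\ell$. We may thus assume that $h(X)>h(G)-a_0d$.

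*Step 1: Gaussian means.* We need only a weak form of known comparisons between Gaussian and log-concave means of gauges (see [25]), and prove it directly.

The Gaussian entropy bound gives $h(X+G')-h(X)\le(a_0+1)d$. By Fact A.4, there is $t\in[d^{-1/4},1]$ such that $\zeta=\mathbb E[G'\mid X+tG']$ satisfies
$$\mathbb E|\zeta|^2\le\frac{4(a_0+1)d}{\ln d}.$$
Since $X+tG'=\mathbb E[X\mid X+tG']+t\zeta$, Jensen's inequality and (C.2) give
$$t\,\mathbb E\psi_\gamma(G')\le\mathbb E\psi_\gamma(X+tG')\le M+t\ell\,\mathbb E|\zeta| .$$
Thus $\mathbb E\psi_\gamma(\Lambda G)\le\sqrt2\,\mathbb E\psi_\gamma(G)=o(\sqrt d)$, uniformly in $\gamma$.

*Step 2: concentration on the sphere.* Let $\Theta$ be uniform on the sphere of radius $\sqrt d$. Polar decomposition of $G$ shows that
$$\mathbb E\psi_\gamma(\Lambda\Theta)=o(\sqrt d),\qquad \mathbb E|D\Theta|^2\le\epsilon d,\qquad \mathbb E\|A(\Theta)\|_4^4\le bd .$$
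Define subsets of this sphere by
$$\Sigma_0=\{x:|Dx|\le\sqrt d,\ \|A(x)\|_4\le\epsilon\sqrt d\},\qquad \Sigma_\gamma=\{x\in\Sigma_0:\psi_\gamma(\Lambda x)\le\epsilon\sqrt d\}.$$
For large $d$, Markov's inequality shows that $\Sigma_0$ has normalized measure at least $3/4$, and each $\Sigma_\gamma$ has measure at least $1/2$.

Choose $\alpha\in(0,\pi/2)$ with $\cos^{d-1}\alpha=1/m$. Then $\sqrt d\sin\alpha=s+o(\sqrt d)$. By Fact A.3 and the union bound, the points $x\in\Sigma_0$ lying within angle $\alpha$ of every $\Sigma_\gamma$ have measure at least $1/4$.

For such an $x$, choose $y\in\Sigma_\gamma$ at angle $\alpha'\le\alpha$ from it. The vector $v=x-(\cos\alpha')y$ satisfies
$$|v|\le\sqrt d\sin\alpha,\qquad |Dv|\le2\sqrt d,\qquad \|A(v)\|_4\le2\epsilon\sqrt d .$$
By (C.3), for large $d$,
$$\iota\,\psi_\gamma(\Lambda x)\le\iota\epsilon\sqrt d+\sqrt d\sin\alpha+6\ell\epsilon\sqrt d\le s\,(1+7\ell\epsilon/\rho_0).$$
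Taking the cone over these points gives
$$V(\mathbf 1)\ge\frac14\,\det\Lambda\,\big|\sqrt d\,B\big|\Big(\frac{\iota}{s(1+7\ell\epsilon/\rho_0)}\Big)^d .$$
Now use (C.6) and $h(G)+\ln\det\Lambda\ge h(Y)\ge h(X)$, and let $\epsilon\downarrow0$. This completes the proof of Proposition C.1. ∎

## Appendix D. Proofs of Theorem 3.2 and Corollary 3.3

### 1) Upper bounds in Theorem 3.2

Let $X$ have the maxent pdf of a normalized system, and let $\mu=\mathbb EX$. By Lemma A.6, $X$ is log-concave. A linear change of variables preserves the gap, so we may assume that $X-\mu$ is isotropic.

Take $R$ and $\kappa=\kappa_\delta$ from Section III, and put $p=\mathbb P(\xi>-R)$. Then
$$R+\kappa=\mathbb E(\xi+R)_+=Rp+\iota,\qquad \delta=\frac{\kappa}{R+\kappa}.$$
It follows that
$$c:=\frac{\delta}{1-p(1-\delta)}=\frac\kappa\iota,\qquad a:=cp\in(0,1).$$

Suppose $0\le\chi\le1$ and $\mathbb E\chi(X)=p$. The point $c\,\mathbb E[\chi(X)X]$ is a convex combination of $0$ and $\mathbb E[\chi(X)X]/p$, with weights $1-a$ and $a$. So it lies in $S$, and the value of $\phi_\gamma$ there is at most
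$$(1-a)(1-\delta)+c\,\mathbb E\phi_\gamma(X)\le(1-a)(1-\delta)+c=1 .$$
Hence $K_\gamma-a\mu\supseteq c\,Z_p(X-\mu)$.

Let $\vartheta_\gamma$ be the gauge of $K_\gamma-a\mu$. Both $0$ and $\mu$ belong to $K_\gamma$, so $\vartheta_\gamma(-\mu)\le1/a$ and $\vartheta_\gamma(\mu)\le1/(1-a)$. For $x\in S$ and $t=1+\phi_\gamma(x)/\delta$, (A.1) gives $\vartheta_\gamma(x-ta\mu)\le t$. Subadditivity then yields
$$\vartheta_\gamma(x-\mu)\le\frac t{1-a}+\frac1a .$$
So $\mathbb E\vartheta_\gamma(X-\mu)$ is bounded in terms of $\delta$ alone.

Apply Proposition C.1 to $X-\mu$ and $\psi_\gamma=c\,\vartheta_\gamma$. Since $\{\max\psi_\gamma\le1\}=(C-a\mu)/c$, we obtain
$$\ln|C|\ge h(\Omega)-d\ln(s/\kappa)-o(d).$$

For a symmetric system, $\mu=0$ and we take $p=1/2$. The point $2\mathbb E[\chi(X)X]=\mathbb E[(2\chi(X)-1)X]$ lies in $K_\gamma$, because $S$ is symmetric and $\phi_\gamma(tx)\le\phi_\gamma(x)$ for $|t|\le1$. By (A.1), the gauge of $K_\gamma$ has mean at most $2$. The same argument therefore applies with $c=2$, for which $c\iota=\sqrt{2/\pi}$.

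### 2) Lower bounds in Theorem 3.2

We use the standard random polytope construction. Put $\rho=s/\sqrt d$ and $k=m/d$. Then $(1-\rho^2)^{d/2}=1/k$, $s^2\le2\ln k$, and $s\to\infty$.

Fix $\epsilon\in(0,1)$. Let $\theta_1,\dots,\theta_m$ consist of the $2d$ vectors $\pm e_j$ and $m-2d$ independent uniform unit vectors. Put
$$\mathcal P=\{x:\theta_\gamma\cdot x\le1\text{ for all }\gamma\}.$$
For large $d$, a coordinate of a uniform unit vector has density at least $\frac14\sqrt d\,(1-t^2)^{d/2}$ on $(-1,1)$. Put $a=(1-\epsilon/2)^2$. Integrate this bound over $[(1-\epsilon)\rho,(1-\epsilon/2)\rho]$ and use $1-a\rho^2\ge(1-\rho^2)^a$. It follows that each random half-space excludes any given point of norm at least $1/((1-\epsilon)\rho)$ with probability at least $\epsilon s\,k^{-a}/8$. Since $\mathcal P\subseteq[-1,1]^d$, eventually
$$\mathbb E|\mathcal P|\le\omega_d\big((1-\epsilon)\rho\big)^{-d}+2^d\exp(-dk^{1-a}).$$
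By (C.6), the first term is eventually at least $(2\ln k)^{-d/2}$, so it dominates the second. Letting $\epsilon\downarrow0$ slowly, we obtain deterministic unit vectors with
$$\ln|\mathcal P|\le\ln\omega_d-d\ln\rho+o(d)=h(G)-d\ln s+o(d). \tag{D.1}$$

Take $S=\mathbb R^d$, $\phi_\gamma(x)=(\theta_\gamma\cdot x+R)_+$ and $u_\gamma=R+\kappa_\delta$. This system has margin $\delta$, with $L_\gamma=0$ and $x_0=0$. The standard Gaussian pdf is feasible and $C=\kappa_\delta\mathcal P$. By (D.1), the gap is at least $d\ln(s/\kappa_\delta)-o(d)$.

In the symmetric case take $\phi_\gamma(x)=|\theta_\gamma\cdot x|$ and $u_\gamma=\sqrt{2/\pi}$. The Gaussian pdf is again feasible, and $C\subseteq\sqrt{2/\pi}\,\mathcal P$. ∎

### 3) Proof of Corollary 3.3

Let $K$ have outer facet normals $\theta_\gamma$ and facet areas $a_\gamma$. By Cauchy's projection formula, the norm of $\Pi^\circ K$ is $\|x\|=\sum a_\gamma(\theta_\gamma\cdot x)_+$. Let $X$ have pdf proportional to $e^{-\|x\|}$. Then
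$$\mathbb E\|X\|=d,\qquad e^{h(X)}=e^dd!\,|\Pi^\circ K| .$$
Consider the system on $S=\mathbb R^d$ with $\phi_\gamma(x)=(\theta_\gamma\cdot x)_+$ and $u_\gamma=\mathbb E\phi_\gamma(X)$. It has margin one, and we may repeat constraints to have exactly $m$. Minkowski's inequality gives
$$|K|^{(d-1)/d}|C|^{1/d}\le\frac1d\sum a_\gamma h_C(\theta_\gamma)\le\frac1d\sum a_\gamma u_\gamma=1 .$$
Therefore
$$Q(K)^d\le\frac{|\Pi^\circ K|}{|C|}\le\frac{e^{\Delta_1(m,d)}}{e^dd!}.$$
Since $Q(B)\sim\sqrt{2\pi/d}$, Theorem 3.2 yields $Q(K)\le(1+o(1))\rho\,Q(B)$.

For the converse, take $\mathcal P$ from (D.1). Each facet lies at distance one from the origin, so the surface area is $d|\mathcal P|$. By Cauchy's formula, the mean of the norm of $\Pi^\circ\mathcal P$ over the unit sphere is $|\mathcal P|\,\omega_{d-1}/\omega_d$. Polar integration and Jensen's inequality give
$$Q(\mathcal P)\ge\Big(\frac{\omega_d}{|\mathcal P|}\Big)^{1/d}Q(B)\ge(1-o(1))\rho\,Q(B).\qquad∎$$

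## References

[1] P. Ishwar and P. Moulin, "On the existence and characterization of the maxent distribution under general moment inequality constraints," *IEEE Trans. Inform. Theory*, vol. 51, 2005; arXiv:cs/0506013.

[2] E. Lutwak, D. Yang, and G. Zhang, "Moment-entropy inequalities," *Ann. Probab.*, vol. 32, 2004.

[3] C. M. Petty, "Isoperimetric problems," in *Proc. Conf. Convexity and Combinatorial Geometry*, Univ. Oklahoma, 1971.

[4] A. Barvinok and J. A. Hartigan, "Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes," *Adv. Appl. Math.*, vol. 45, 2010.

[5] A. Barvinok and M. Rudelson, "A quick estimate for the volume of a polyhedron," arXiv:2112.06322.

[6] Z. Kabluchko and J. Prochno, "The maximum entropy principle and volumetric properties of Orlicz balls," *J. Math. Anal. Appl.*, vol. 495, 2021.

[7] B. Carl and A. Pajor, "Gelfand numbers of operators with values in a Hilbert space," *Invent. Math.*, vol. 94, 1988.

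[8] E. D. Gluskin, "Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces," *Math. USSR Sb.*, vol. 64, 1989.

[9] I. Bárány and Z. Füredi, "Approximation of the sphere by polytopes having few vertices," *Proc. Amer. Math. Soc.*, vol. 102, 1988.

[10] K. Ball, K. J. Böröczky, and A. Naor, "Approximate isoperimetry for convex polytopes," arXiv:2509.13898.

[11] K. J. Böröczky, E. Lutwak, D. Yang, and G. Zhang, "The log-Brunn–Minkowski inequality," *Adv. Math.*, vol. 231, 2012.

[12] OpenAI, "The logarithmic Brunn–Minkowski conjecture," preprint, github.com/openai/math, Sept. 2026.

[13] R. J. Gardner, "The Brunn–Minkowski inequality," *Bull. Amer. Math. Soc.*, vol. 39, 2002.

[14] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[15] G. Hargé, "A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces," *Probab. Theory Related Fields*, vol. 130, 2004.

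[16] C. A. McCarthy, "$c_p$," *Israel J. Math.*, vol. 5, 1967.

[17] M. Ledoux, *The Concentration of Measure Phenomenon*. Amer. Math. Soc., 2001.

[18] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures Algorithms*, vol. 30, 2007.

[19] G. Koshevoy and K. Mosler, "Zonoid trimming for multivariate distributions," *Ann. Statist.*, vol. 25, 1997.

[20] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, 1996.

[21] R. Eldan, "Thin shell implies spectral gap up to polylog via a stochastic localization scheme," *Geom. Funct. Anal.*, vol. 23, 2013.

[22] N. Bansal, H. Jiang, and R. Meka, "Resolving matrix Spencer conjecture up to poly-logarithmic rank," in *Proc. ACM STOC*, 2023.

[23] B. Maurey, "Some deviation inequalities," *Geom. Funct. Anal.*, vol. 1, 1991.

[24] S. G. Bobkov and M. Ledoux, "From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities," *Geom. Funct. Anal.*, vol. 10, 2000.

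[25] P. Bizeul and B. Klartag, "Distances between non-symmetric convex bodies: optimal bounds up to polylog factors," arXiv:2510.20511.
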